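# Limits of shape differentiability in three-dimensional thermoelasticity with temperature-dependent material parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the temperature $T$ of a three-dimensional thermoelastic body depends on its shape. The external temperature is smooth. The heat source is square integrable, and of class $H^1$ in space where the body is deformed. If $\nabla T\in L^5$ in space-time, the Lagrangian derivative exists in the energy norm. If $\nabla T\in L^p$ with $4\le p<5$, we prove a Hölder estimate with exponent $(p-2)/4$, and we construct examples showing that no larger exponent is valid for all materials. For every material whose thermal diffusivity varies by a factor of at least 45, there is a square integrable source for which the temperature of a smooth body is bounded and has full $H^2$-regularity, but has no Lagrangian derivative. If Poisson's ratio is constant and Young's modulus decreases strictly with the temperature, then the compliance of this body is not shape differentiable for a generic time-dependent $L^2$-traction.

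## 1. Introduction

Gradient-based design of a heated component presupposes that a small displacement of the boundary causes a proportionally small change of the temperature and the stresses. When the heat capacity and the conductivity depend on the temperature, this is not automatic. The change of temperature then travels through a medium whose coefficients are set by the temperature field itself.

Dambrine, Harbrecht and Karnaev [5] developed the shape calculus for such a model, with square integrable sources and loads. Their formula for the shape derivative [5, Thm. 3.9], which is also the basis of [7], requires the Lagrangian derivatives of the states. They obtain the Lagrangian derivative of the temperature in two dimensions [5, Lem. 3.2]. In three dimensions they ask in addition for $T\in L^\infty(H^2)\cap W^{1,\infty}(L^2)$, see [5, Rem. 3.4]. This leaves open whether any additional assumption is needed.

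We show that one is needed, and we determine it on the scale of Lebesgue spaces for $\nabla T$. Under the assumptions of Section 2, we ask for the largest $\gamma\le1$ such that, for every material and all data, a deformation $\theta$ changes the temperature by $O(\|\theta\|_{W^{1,\infty}}^\gamma)$ in the energy norm. The answer is as follows.

| Regularity of the state | Best exponent | Lagrangian derivative |
|---|---|---|
| $\nabla T\in L^p$, $4\le p<5$ | $(p-2)/4$ | may fail to exist |
| $\nabla T\in L^5$ | $1$ | exists |

The exponent thus rises from $1/2$ towards $3/4$ and then jumps to $1$. The case $p=4$ covers all bounded temperatures with the regularity stated in [5, (2.10)].

In our examples, the body, the deformation and the external temperature are smooth. The source lies in $L^{p/2}$ and vanishes near the moving boundary. The only requirement on the thermal parameters is a large ratio between two values of the diffusivity. If the material softens with increasing temperature, the loss of differentiability passes to the compliance and the displacement, for generic square integrable tractions.

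The examples rest on the following picture. The source maintains a shrinking needle of low diffusivity. Moving a distant part of the boundary lets a little extra heat into the body. The needle stores part of this heat, releases it while shrinking, and recaptures most of it, because diffusion in the planar cross-section is recurrent. The extra temperature therefore grows almost like the inverse square of the needle's radius. The matching upper bound comes from a Hardy inequality, which excludes stronger concentration.

Several ingredients have predecessors. The space $L^5$ is the classical critical space for drifts in linear parabolic equations [11], and our proof for $p=5$ follows standard lines. Differentiability of quasilinear parabolic problems with respect to sufficiently integrable sources is known in optimal control, see e.g. [4]. Bianchini, Colombo, Crippa and Spinolo [3] proved that the classical drift condition is optimal for linear advection-diffusion equations. Their drift is chosen freely, and their solutions can concentrate to a Dirac mass. Here the drift is tied to the gradient of a bounded diffusivity, and we have to compare two solutions of a nonlinear problem.

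Counterexamples for linear equations with bounded discontinuous diffusivity were given by Pierre and Schmitt [12]. That a two-valued diffusivity produces anomalous self-similar exponents is known from Barenblatt's filtration equation [2, 9], and our profile uses this effect. Integrating in time and exploiting a one-sided bound on the Laplacian is a device from reaction-diffusion systems. In particular, our cubic estimate (3.8) is an analogue of the one-sided interpolation inequality of Desvillettes and Dietert [6, Prop. 9]. To our knowledge, the loss of shape differentiability and the exponent $(p-2)/4$ are new.

Section 2 fixes the model. Section 3 contains the upper bounds and Section 4 the examples. Section 5 sums up and lists what remains open.

## 2. Problem formulation

We recall the model of [5], with the initial temperature normalized to zero, and specify the admissible deformations.

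### 2.1. Notation

Let $D\subset\mathbb R^3$ be a bounded, connected Lipschitz domain with outer normal $n$. Its boundary consists of a clamped part $\Gamma_{\mathcal D}$ of positive measure, a loaded part $\Gamma_{\mathcal N}$ and a free part $\Gamma_{\mathcal F}$. We put $\Gamma_{\mathcal R}:=\Gamma_{\mathcal N}\cup\Gamma_{\mathcal F}$ and $I:=(0,t_f)$, and we omit the measures in most integrals. The space $V$ consists of the functions in $H^1(D)$ that vanish on $\Gamma_{\mathcal D}$. The energy space is
$$X:=C(\bar I;L^2(D))\cap L^2(I;V),\qquad \|z\|_X^2:=\sup_t\|z(t)\|_{L^2(D)}^2+\|\nabla z\|_{L^2(I\times D)}^2 .$$
We write $X(I')$ for the same space on a subinterval $I'$. The inequalities of Hölder and Sobolev give, with $C$ independent of $I'$,
$$\|z\|_{L^{10/3}(I'\times D)}\le C\|z\|_{X(I')}. \tag{2.1}$$

The heat transfer coefficient $\beta>0$ is constant. The heat capacity $\rho\in C^1(\mathbb R)$ and the conductivity $k\in C^1(\mathbb R)$ satisfy the bounds of [7, (2.1)]:
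$$0<\rho_1\le\rho\le\rho_2,\qquad 0<k_1\le k\le k_2,\qquad |\rho'|+|k'|\le C. \tag{2.2}$$

With the strain $\varepsilon(u):=\frac12(\nabla u+\nabla u^\top)$, the stress is
$$\sigma(T,u):=E(T)\,\mathbb C_0:\varepsilon(u)+T\,\mathbf B(T).$$
Here $\mathbb C_0$ is the isotropic stiffness tensor with unit Young's modulus and a constant Poisson ratio in $(-1,1/2)$. Young's modulus $E$ is continuous and lies between two positive constants. The symmetric matrix $\mathbf B$ of thermal stresses is continuous and bounded.

### 2.2. Governing equations

The temperature vanishes at $t=0$ and on $\Gamma_{\mathcal D}$, and it solves
$$\rho(T)\partial_tT-\operatorname{div}(k(T)\nabla T)=Q\ \text{ in } I\times D,\qquad k(T)\partial_nT+\beta T=\beta T_{\rm ex}\ \text{ on } I\times\Gamma_{\mathcal R}. \tag{2.3}$$
We assume $Q\in L^2(I\times\mathbb R^3)$ and $T_{\rm ex}\in C^2(\bar I\times\mathbb R^3)$.

There is no body force. For a traction $g\in L^2(I\times\Gamma_{\mathcal N})^3$, the displacement $u\in L^2(I;V^3)$ is determined by
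$$\int_D\sigma(T,u):\varepsilon(\varphi)=\int_{\Gamma_{\mathcal N}}g\cdot\varphi\qquad\text{for all }\varphi\in V^3\text{ and a.e. }t.$$
The compliance is
$$F_{\rm comp}(D):=\int_I\int_D\sigma(T,u):\varepsilon(u)=\int_I\int_{\Gamma_{\mathcal N}}g\cdot u. \tag{2.4}$$

We shall use the Kirchhoff variable and the enthalpy,
$$w:=\int_0^Tk,\qquad e:=\int_0^T\rho,$$
and define $h$ and $b$ by $T=h(w)$ and $e=b(w)$. Then $h'(w)=1/k(T)$, and $b'(w)=\rho(T)/k(T)$ is the inverse of the thermal diffusivity. By (2.2), the functions $h$, $b$ and their inverses are increasing and of class $C^2$, with bounded first and second derivatives.

A solution of (2.3) means a function $w\in H^1(I;L^2(D))\cap L^\infty(I;V)$ with $w(0)=0$ such that, for a.e. $t$,
$$\int_D\big(\partial_tb(w)\,S+\nabla w\cdot\nabla S\big)+\beta\int_{\Gamma_{\mathcal R}}h(w)S=\int_DQS+\beta\int_{\Gamma_{\mathcal R}}T_{\rm ex}S\qquad\forall S\in V. \tag{2.5}$$
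The next lemma is classical, compare [1].

**Lemma 2.1.** *Problem (2.5) has a unique solution $w$. Moreover, let $I'=(t',t'')\subset I$, and let $\underline w\in H^1(I';L^2(D))\cap L^2(I';V)$ satisfy $\underline w(t')\le w(t')$. Suppose that, for a.e. $t\in I'$, the function $\underline w$ satisfies (2.5) with "$\le$" for all $0\le S\in V$ that vanish a.e. on $\{\underline w(t)\le w(t)\}$. Then $\underline w\le w$ in $I'\times D$.*

*Proof.* We test the Galerkin approximation of (2.5) with its time derivative. With $H(w):=\int_0^wh\ge0$, this gives
$$\int_Db'(w)|\partial_tw|^2+\frac{d}{dt}\Big[\frac12\int_D|\nabla w|^2+\beta\int_{\Gamma_{\mathcal R}}\big(H(w)-T_{\rm ex}w\big)\Big]=\int_DQ\,\partial_tw-\beta\int_{\Gamma_{\mathcal R}}\partial_tT_{\rm ex}\,w .$$
The approximations are therefore bounded in $H^1(I;L^2(D))\cap L^\infty(I;V)$, and a subsequence converges to a solution by the Aubin–Lions lemma.

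For the comparison, we subtract (2.5) from the inequality for $\underline w$ and take $S=\min\{1,(\underline w-w)_+/\delta\}$. The gradient term and the boundary term are nonnegative. Letting $\delta\to0$ gives $\frac d{dt}\int_D(b(\underline w)-b(w))_+\le0$. This proves the comparison and the uniqueness. ∎

### 2.3. Perturbed shapes

We fix a bounded open set $U\subset\mathbb R^3$, the design region, and assume
$$Q\in L^2(I;H^1(U)). \tag{2.6}$$
The space $\Theta$ consists of all $\theta\in W^{1,\infty}(\mathbb R^3;\mathbb R^3)$ that vanish outside $U$ and on $\Gamma_{\mathcal D}\cup\Gamma_{\mathcal N}$. For small $\theta\in\Theta$ we set $D_\theta:=(\mathrm{Id}+\theta)(D)$, and we denote the temperature on $D_\theta$ by $T_{D_\theta}$.

**Definition 2.2.** The transported temperature is $\widehat T(\theta):=T_{D_\theta}\circ(\mathrm{Id}+\theta)$. The temperature has a *Lagrangian derivative* in a given function space if $\theta\mapsto\widehat T(\theta)$, as a map from $\Theta$ into this space, is Fréchet differentiable at $0$.

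We use the same notation and terminology for $w$, $e$ and $u$.

## 3. Shape calculus

This section proves the upper bounds. The assumptions of Section 2 are in force, and $\epsilon:=\|\theta\|_{W^{1,\infty}}>0$ is small. Constants may depend on the data and the unperturbed state, but not on $\theta$.

### 3.1. Basic identities

Let $J:=\det(\mathbf I+\nabla\theta)$ and $A:=J(\mathbf I+\nabla\theta)^{-1}(\mathbf I+\nabla\theta)^{-\top}$, and let $J_\Gamma$ be the surface Jacobian of $\mathrm{Id}+\theta$. These quantities depend smoothly on $\theta$ in $L^\infty$, see [8, Chpt. 5]. We may assume $J,J_\Gamma\ge\frac12$ and $A\ge\frac12\mathbf I$.

We transport (2.5) from $D_\theta$ to $D$. The a priori estimate of Lemma 2.1 applies to the transported problem with uniform constants. Hence the differences
$$v:=\widehat w(\theta)-w,\qquad y:=\widehat e(\theta)-e=b(w+v)-b(w)$$
are bounded in $H^1(I;L^2(D))$, uniformly in $\theta$. They vanish at $t=0$. The functions $v$, $y$ and $\widehat T-T$ have the same sign and comparable moduli. Subtracting (2.5) from the transported equation, we find for $S\in V$
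$$\int_D\big(J\partial_ty\,S+A\nabla v\cdot\nabla S\big)+\beta\int_{\Gamma_{\mathcal R}}J_\Gamma(\widehat T-T)S=\langle R,S\rangle, \tag{3.1}$$
where $\langle R,S\rangle:=\int_D(R_0S+R_1\cdot\nabla S)+\int_{\Gamma_{\mathcal R}}R_2S$ and
$$\begin{gathered}R_0:=J\,Q\circ(\mathrm{Id}+\theta)-Q-(J-1)\partial_te,\qquad R_1:=(\mathbf I-A)\nabla w,\\ R_2:=\beta\big(J_\Gamma\,T_{\rm ex}\circ(\mathrm{Id}+\theta)-T_{\rm ex}-(J_\Gamma-1)T\big).\end{gathered}$$
The map $\mathrm{Id}+\varsigma\theta$ takes $U$ onto itself for $0\le\varsigma\le1$. By (2.6) we thus have $Q\circ(\mathrm{Id}+\theta)-Q=\int_0^1\big(\nabla Q\circ(\mathrm{Id}+\varsigma\theta)\big)\cdot\theta\,d\varsigma$. Consequently,
$$\|R_0\|_{L^2(I\times D)}\le C\epsilon,\qquad |R_1|\le C\epsilon|\nabla w|,\qquad |R_2|\le C\epsilon(1+|T|). \tag{3.2}$$
Moreover, $\|R_i-R_i'\|_{L^2}=o(\epsilon)$ for the expressions
$$\begin{gathered}R_0':=\operatorname{div}(Q\theta)-\operatorname{div}(\theta)\,\partial_te,\qquad R_1':=\big(\nabla\theta+\nabla\theta^\top-\operatorname{div}(\theta)\mathbf I\big)\nabla w,\\ R_2':=\beta\big(\nabla T_{\rm ex}\cdot\theta+\operatorname{div}_\Gamma(\theta)(T_{\rm ex}-T)\big),\end{gathered} \tag{3.3}$$
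which are linear in $\theta$. Here $\operatorname{div}_\Gamma$ is the surface divergence.

For $\delta\ge0$, let $y_\delta:=\operatorname{sgn}(y)(|y|-\delta)_+$, and let $\mathbb 1_\delta$ be the indicator function of $\{|y|>\delta\}$. We test (3.1) with $y_\delta$. The boundary term on the left is nonnegative, and
$$|\nabla v-(b^{-1})'(e+y)\nabla y|\le C\min\{1,|y|\}\,|\nabla e|.$$
Young's inequality thus gives, on each interval $I'=(t',t'')\subset I$,
$$\|y_\delta\|_{X(I')}^2\le C\Big(\|y_\delta(t')\|_{L^2(D)}^2+\sum_{i=0}^2\|\mathbb 1_\delta R_i\|_{L^2}^2+\int_{I'}\int_D\mathbb 1_\delta\min\{1,y^2\}|\nabla e|^2\Big). \tag{3.4}$$

### 3.2. Hölder estimate

For $p<5$, the last term in (3.4) cannot be absorbed by means of (2.1). The following Hardy inequality takes the place of that embedding.

**Lemma 3.1.** *If $\nabla T\in L^4(I\times D)$, then for a.e. $t\in I$*
$$\int_D|y(t)|\,S^2\le C\epsilon\int_D|\nabla S|^2\qquad\forall S\in V. \tag{3.5}$$

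*Proof.* *Step 1.* We derive a differential inequality for a regularization of $|v|$. Let $\Sigma(\varsigma):=\sqrt{\varsigma^2+\epsilon^2}-\epsilon$. Then
$$|\varsigma|\le\Sigma(\varsigma)+\epsilon,\qquad|\Sigma'|\le1,\qquad0<\Sigma''\le\frac1\epsilon,\qquad\int_0^\infty\varsigma\,\Sigma''(\varsigma)\,d\varsigma=\epsilon.$$
Set $G:=\int_0^vb'(w+\varsigma)\Sigma'(\varsigma)\,d\varsigma$, so that $G\ge c\,\Sigma(v)$ and $G(0)=0$. The chain rule and an integration by parts in $\varsigma$ yield
$$\Sigma'(v)\,\partial_ty=\partial_tG+\partial_tw\int_0^v\big(b'(w+\varsigma)-b'(w)\big)\Sigma''(\varsigma)\,d\varsigma .$$
The last term is bounded in modulus by $C\epsilon|\partial_tw|$.

Let $0\le\phi\in V\cap L^\infty(D)$ be independent of time. We test (3.1) with $\Sigma'(v)\phi$. The boundary term on the left is nonnegative, and the two terms that contain $\Sigma''(v)$ satisfy
$$\Sigma''(v)\big(R_1\cdot\nabla v-A\nabla v\cdot\nabla v\big)\le\frac{|R_1|^2}{2\epsilon}\le C\epsilon|\nabla w|^2 .$$
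We fix $t$, integrate over $(0,t)$ and put $N:=\int_0^t\Sigma(v)\in V$. This gives
$$\begin{aligned}c\int_D\Sigma(v(t))\phi+\int_DA\nabla N\cdot\nabla\phi\le{}&\int_I\int_D\Big(|R_0|+C\epsilon|\partial_tw|+C\epsilon|\nabla w|^2\Big)\phi\\&+\int_I\int_D|R_1||\nabla\phi|+\int_I\int_{\Gamma_{\mathcal R}}|R_2|\phi .\end{aligned}$$
We use (3.2), the assumption $\nabla w\in L^4(I\times D)$ and the trace embedding $V\subset L^4(\partial D)$. The right-hand side is then at most
$$C\epsilon\big(\|\phi\|_{L^2(D)}+\|\nabla\phi\|_{L^{4/3}(D)}+\|\phi\|_{L^{4/3}(\partial D)}\big).$$
By the Sobolev, trace and Poincaré inequalities in $W^{1,4/3}(D)$, we arrive at
$$c\int_D\Sigma(v(t))\phi+\int_DA\nabla N\cdot\nabla\phi\le C\epsilon\|\nabla\phi\|_{L^{4/3}(D)}. \tag{3.6}$$
By truncation, this holds for all $0\le\phi\in V$.

*Step 2.* We bound $N$. For $j\ge0$, let $\mu(j):=|\{N>j\}|$. The choice $\phi=(N-j)_+$ in (3.6) and Hölder's inequality give $\|\nabla(N-j)_+\|_{L^2}\le C\epsilon\,\mu(j)^{1/4}$. By Sobolev's inequality,
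$$\mu(j')\le\Big(\frac{C_0\epsilon}{j'-j}\Big)^6\mu(j)^{3/2}\qquad\text{for }j'>j\ge0.$$
Stampacchia's lemma [10, Chpt. II, Lem. B.1] states that a nonnegative, nonincreasing function with this property vanishes at $j=8C_0\epsilon\,\mu(0)^{1/12}$. Hence, with $K\ge1$ independent of $t$ and $\theta$,
$$0\le N\le K\epsilon. \tag{3.7}$$

*Step 3.* Let $S\in V\cap L^\infty(D)$. We insert $\phi=(N+K\epsilon)S^2$ into (3.6). By (3.7) and Hölder's inequality,
$$\begin{aligned}cK\epsilon\int_D\Sigma(v(t))S^2+\frac12\|S\nabla N\|_{L^2}^2\le{}&C\epsilon\|S\nabla N\|_{L^2}\big(\|\nabla S\|_{L^2}+\|S\|_{L^4}\big)\\&+C\epsilon^2\|S\|_{L^4}\|\nabla S\|_{L^2}.\end{aligned}$$
Young's inequality gives $\int_D\Sigma(v(t))S^2\le C\epsilon\|\nabla S\|_{L^2}^2$. Since $|y|\le C(\Sigma(v)+\epsilon)$, we obtain (3.5) for bounded $S$. The general case follows by truncation and Fatou's lemma. ∎

**Theorem 3.2.** *If $\nabla T\in L^p(I\times D)$ with $4\le p<5$, then for all small $\theta\in\Theta$*
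$$\|\widehat T(\theta)-T\|_X\le C\,\|\theta\|_{W^{1,\infty}}^{(p-2)/4}.$$

*Proof.* We take $S=y(t)$ in (3.5) and integrate in time:
$$\int_I\int_D|y|^3\le C\epsilon\|y\|_X^2. \tag{3.8}$$
Let $\Xi:=\int_I\int_D\min\{1,y^2\}|\nabla e|^2$. Since $2p/(p-2)\ge3$, we have $\min\{1,y^2\}^{p/(p-2)}\le|y|^3$. Hölder's inequality and (3.8) give
$$\Xi\le C\|\nabla e\|_{L^p}^2\big(\epsilon\|y\|_X^2\big)^{1-2/p}.$$
On the other hand, (3.4) with $\delta=0$ gives $\|y\|_X^2\le C(\epsilon^2+\Xi)$. Young's inequality with the exponents $p/(p-2)$ and $p/2$ now yields
$$\|y\|_X^2+\Xi\le C\big(\epsilon^2+\epsilon^{(p-2)/2}\big)\le C\epsilon^{(p-2)/2}.$$
Finally, $\|\widehat T-T\|_X^2\le C(\|y\|_X^2+\Xi)$ by the chain rule. ∎

**Remark 3.3.** A bounded temperature in $L^2(I;H^2(D))$ satisfies $\nabla T\in L^4(I\times D)$ by the Gagliardo–Nirenberg inequality. Theorem 3.2 then holds with the exponent $1/2$.

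### 3.3. Lagrangian derivative

We write $\Psi_w:=b^{-1}$ and $\Psi_T:=h\circ b^{-1}$, so that $w=\Psi_w(e)$ and $T=\Psi_T(e)$. The linearized problem for the enthalpy asks for $z$ with $z(0)=0$ and
$$\langle\partial_tz,S\rangle+\int_D\nabla\big(\Psi_w'(e)z\big)\cdot\nabla S+\beta\int_{\Gamma_{\mathcal R}}\Psi_T'(e)zS=\langle f,S\rangle\qquad\forall S\in V. \tag{3.9}$$

**Theorem 3.4.** *If $\nabla T\in L^5(I\times D)$, then the temperature has a Lagrangian derivative in $X$. It equals $\Psi_T'(e)z$, where $z$ solves (3.9) with $f=R'$ given by (3.3).*

*Proof.* *Step 1.* By (2.1),
$$\|z\nabla e\|_{L^2(I'\times D)}\le C\|\nabla e\|_{L^5(I'\times D)}\|z\|_{X(I')}. \tag{3.10}$$
We split $I$ into finitely many intervals on which the $L^5$-norm of $\nabla e$ is small. Applying (3.4) with $\delta=0$ on them successively gives $\|y\|_X\le C\epsilon$.

On each interval, (3.9) is a uniformly parabolic problem with bounded coefficients, perturbed by the term $\Psi_w''(e)z\nabla e$. This term is small by (3.10). The contraction principle therefore provides a unique solution $z=\mathcal Gf$, and $\mathcal G$ is bounded from $L^2(I;V^*)$ to $X\cap H^1(I;V^*)$. For $f\in L^2(I\times D)$, testing with $z$ gives $\|z\|_X^2\le C\|f\|_{L^2}\|z\|_{L^2}$. By the Aubin–Lions lemma, $\mathcal G:L^2(I\times D)\to X$ is thus compact.

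*Step 2.* We claim that, for $\Psi\in\{\Psi_w,\Psi_T\}$,
$$r_\Psi:=\Psi(e+y)-\Psi(e)-\Psi'(e)y\quad\text{satisfies}\quad\|r_\Psi\|_X=o(\epsilon). \tag{3.11}$$
Fix $\delta>0$. The measure of $\{|y|>\delta\}$ tends to zero with $\epsilon$, both in $I\times D$ and in $I\times\partial D$. Each $|R_i'|$ is bounded by $\epsilon$ times a fixed $L^2$-function, so $\|\mathbb 1_\delta R_i\|_{L^2}=o(\epsilon)$. Also $\|\mathbb 1_\delta\,y\nabla e\|_{L^2}\le C\epsilon\|\mathbb 1_\delta\nabla e\|_{L^5}=o(\epsilon)$. Hence (3.4) gives $\|y_\delta\|_X=o(\epsilon)$.

Pointwise, we have
$$|r_\Psi|\le C\big(\delta|y|+|y_\delta|\big),\qquad|\nabla r_\Psi|\le C\big(\delta|\nabla y|+|\nabla y_\delta|\big)+d_\theta\,|y||\nabla e|,$$
where $d_\theta:=\int_0^1|\Psi''(e+\varsigma y)-\Psi''(e)|\,d\varsigma$. The function $d_\theta$ is uniformly bounded and tends to zero in measure, so $\|d_\theta\nabla e\|_{L^5}\to0$. It follows that $\limsup_{\epsilon\to0}\|r_\Psi\|_X/\epsilon\le C\delta$. As $\delta$ is arbitrary, (3.11) holds.

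*Step 3.* We insert $v=\Psi_w'(e)y+r_{\Psi_w}$ and $\widehat T-T=\Psi_T'(e)y+r_{\Psi_T}$ into (3.1). Both functions are $O(\epsilon)$ in $X$, while $A-\mathbf I$ and $J_\Gamma-1$ are $O(\epsilon)$ in $L^\infty$. Therefore
$$y=\mathcal G\big(R'-(J-1)\partial_ty+f_\theta\big)\qquad\text{with }\|f_\theta\|_{L^2(I;V^*)}=o(\epsilon).$$
The functions $\epsilon^{-1}(J-1)\partial_ty$ are bounded in $L^2(I\times D)$. They are the time derivatives of $\epsilon^{-1}(J-1)y$, which tends to zero in $L^2$. So they tend to zero weakly, and the compactness of $\mathcal G$ gives $\|y-\mathcal GR'\|_X=o(\epsilon)$. Multiplication by $\Psi_T'(e)$ is bounded on $X$ by (3.10). The claim now follows from (3.11). ∎

**Remark 3.5.** The condition of [5, Rem. 3.4] implies $\nabla T\in L^\infty(I;L^6(D))$ and is stronger than the one above. We measure differentiability in $X$ and do not consider the $H^1(I;H^{-1}(D))$-part of the norm used in [5].

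## 4. Counterexamples

We now show that Theorems 3.2 and 3.4 cannot be improved. Besides (2.2), we assume that there are two temperatures $T_-$ and $T_+$ with
$$\frac{k(T_+)}{\rho(T_+)}=M\,\frac{k(T_-)}{\rho(T_-)},\qquad M\ge45. \tag{4.1}$$
For instance, $k$ may be constant and $\rho$ smooth and increasing. We set
$$\omega:=1-\frac{6}{5\log(M/4)}. \tag{4.2}$$
Then $\omega>1/2$. Moreover, $\omega>3/4$ for $M\ge500$, and $\omega\to1$ as $M\to\infty$.

### 4.1. Self-similar profile

The following lemma provides the cross-section $W$ of the needle and the cross-section $Z$ of a growing perturbation.

**Lemma 4.1.** *There are a radial function $W\in C_c^\infty(\mathbb R^2)$, a disc $B_L=\{|\xi|<L\}$ and a radial function $Z\in C^2(\overline{B_L})$, positive in $B_L$ and zero on $\partial B_L$, such that with $m:=b'(W)$*
$$\mathcal LZ:=\omega\,mZ+\tfrac12\,\xi\cdot\nabla(mZ)-\Delta Z<0\qquad\text{on }\overline{B_L}. \tag{4.3}$$

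*Proof.* *Step 1.* Let $w_\pm:=h^{-1}(T_\pm)$ and $m_+:=b'(w_+)$, so that $b'(w_-)=Mm_+$. For a positive, bounded, radial function $m$, define $\Phi$ by $\Phi(0)=0$ and $\nabla\Phi=\frac12m\xi$. In the variable $\varsigma:=m_+|\xi|^2/4$ we have $\Phi_\varsigma=m/m_+$, and radial functions $\psi$ satisfy
$$\frac{\int\exp(\Phi)|\nabla\psi|^2\,d\xi}{\int\exp(\Phi)\,m\,\psi^2\,d\xi}=\frac{\int\exp(\Phi)\,\varsigma\,\psi_\varsigma^2\,d\varsigma}{\int\exp(\Phi)\,\Phi_\varsigma\,\psi^2\,d\varsigma}. \tag{4.4}$$

We first take $m=Mm_+$ for $\varsigma<\varsigma_0:=2/M$ and $m=m_+$ otherwise. Then $\Phi=2+\varsigma-\varsigma_0$ for $\varsigma\ge\varsigma_0$. The exponential integral satisfies $\int_{\varsigma_0}^\infty\exp(-\varsigma)\,d\varsigma/\varsigma>-\log\varsigma_0-\gamma_{\rm E}$, and Euler's constant $\gamma_{\rm E}$ is less than $\log2$. We can thus fix $\varsigma_1>\varsigma_0$ with
$$\mathcal I:=\int_{\varsigma_0}^{\varsigma_1}\frac{\exp(-\varsigma)}{\varsigma}\,d\varsigma\ge\log(M/4).$$
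Let $\psi=1$ on $[0,\varsigma_0]$ and $\psi_\varsigma=-\exp(-\varsigma)/(\mathcal I\varsigma)$ on $[\varsigma_0,\varsigma_1]$. This function belongs to $H_0^1(B)$ for the disc $B:=\{\varsigma<\varsigma_1\}$. On the right of (4.4), the numerator equals $\exp(2-\varsigma_0)/\mathcal I$ and the denominator is at least $\exp(2)-1$. The quotient is therefore at most
$$\frac{1}{(1-\exp(-2))\log(M/4)}<1-\omega .$$

*Step 2.* Choose a radial $W\in C_c^\infty(\mathbb R^2)$ with $W=w_-$ for $\varsigma\le\varsigma_0$ and $W=w_+$ for $\varsigma_0'\le\varsigma\le\varsigma_1$. If $\varsigma_0'>\varsigma_0$ is close to $\varsigma_0$, the quotient (4.4) for $m=b'(W)$ and the same $\psi$ is still less than $1-\omega$, by dominated convergence. Hence the first Dirichlet eigenvalue of
$$-\operatorname{div}(\exp(\Phi)\nabla\psi_0)=\lambda\,m\exp(\Phi)\,\psi_0\qquad\text{in }B$$
satisfies $\lambda<1-\omega$. Its eigenfunction $\psi_0$ is radial and positive in $B$. It belongs to $C^2(\overline B)$, because $m\in C^1$ and $\Phi\in C^2$.

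The function $Z_0:=\exp(\Phi)\psi_0$ satisfies $\exp(\Phi)\nabla\psi_0=\nabla Z_0-\frac12m\xi Z_0$. Since $\operatorname{div}\xi=2$, the eigenvalue equation becomes
$$\Delta Z_0=(1-\lambda)mZ_0+\tfrac12\xi\cdot\nabla(mZ_0).$$
For a constant $z_0>0$, we obtain
$$\mathcal L(Z_0-z_0)=-(1-\lambda-\omega)\,mZ_0-z_0\big(\omega m+\tfrac12\xi\cdot\nabla m\big).$$
This is negative for $\varsigma_0'\le\varsigma\le\varsigma_1$, where $\nabla m=0$. For small $z_0<Z_0(0)$ it is also negative for $\varsigma\le\varsigma_0'$, where $Z_0$ has a positive minimum. We take $Z:=Z_0-z_0$ and let $L$ be the radius of its first zero. ∎

### 4.2. Model configuration

Let $D$ be a smooth, bounded, connected domain, for instance a plate with a rounded rim, such that
$$D\cap\{|x_1|,|x_3|<2\}=\{|x_1|,|x_3|<2,\ 0<x_2<1\}.$$
The lower face of this piece belongs to $\Gamma_{\mathcal N}$ and the upper face to $\Gamma_{\mathcal F}$. The design region is $U:=\{|x_1|,|x_3|<2,\ |x_2-1|<\frac12\}$. We choose $0\le\chi\in C_c^\infty(U)$ with $\chi=1$ on $\{|x_1|,|x_3|\le1,\ |x_2-1|\le\frac14\}$, and set
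$$\theta:=-\chi\,\mathbf e_2,\qquad T_{\rm ex}:=t\,(1-x_2)\,\chi,\qquad\mathbf e_2:=(0,1,0). \tag{4.5}$$
For small $s>0$, the deformation $s\theta$ lowers the upper face, so that $D_s:=D_{s\theta}\subset D$. The external temperature vanishes on $\partial D$ and is nonnegative on $\partial D_s$. We write $w_s$ for the solution on $D_s$, and $\widehat T_s:=\widehat T(s\theta)$.

We prescribe the unperturbed state and read off the source. Fix $\eta\in(0,1)$ and put
$$\tau:=t_f-t,\qquad x':=(x_1,x_2),\qquad\xi:=x'/\sqrt\tau,\qquad\ell:=\tau^{\eta/2}.$$
Let $\zeta\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. We define
$$w^0:=\zeta(\tau/\tau_0)\,\zeta(x_3/\ell)\,W(\xi),\qquad w:=w^0+\beta x_2\,h(w^0),\qquad Q:=\partial_tb(w)-\Delta w \tag{4.6}$$
in $I\times D$, and $Q:=0$ outside $D$. Here $\tau_0<\frac12\min\{1,t_f\}$ is so small that $w$ is supported in $\{|x|<\frac14\}$. Thus $w$ describes a needle on the lower face, with radius of order $\sqrt\tau$ and length of order $\ell$.

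**Lemma 4.2.** *The function $T=h(w)$ solves (2.3) on $D$. It is bounded and belongs to $L^\infty(I;V)\cap L^2(I;H^2(D))\cap H^1(I;L^2(D))$. The source vanishes in $U$, and*
$$\nabla T\in L^p(I\times D),\qquad Q,\ \partial_tT,\ \nabla^2T\in L^{p/2}(I\times D)\qquad\text{for }4\le p<4+\eta .$$

*Proof.* The function $w^0$ is even in $x_2$. On $\{x_2=0\}$ we therefore have $w=w^0$ and $\partial_nw=-\partial_2w=-\beta h(w)$, which is the Robin condition. Near the rest of the boundary, and near $t=0$, the function $w$ vanishes. Furthermore,
$$|\partial_tT|+|\nabla^2T|+|\nabla T|^2+|Q|\le C/\tau,$$
and at time $t$ these functions are supported in a set of volume at most $C\tau^{1+\eta/2}$. The claims follow, since $\tau^{1+\eta/2-p/2}$ is integrable at zero for $p<4+\eta$. ∎

The next lemma is the core of the construction. A boundary displacement of size $s$ raises the temperature in the needle by an amount that does not depend on $s$.

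**Lemma 4.3.** *There are constants $c,c_*>0$ with the following property. For all small $s>0$ and $r:=c_*s^{1/(2\omega)}$, we have $\widehat T_s\ge T$ in $I\times D$ and*
$$\widehat T_s-T\ge c\qquad\text{in }I_s\times\mathcal N_s, \tag{4.7}$$
*where $I_s:=(t_f-2r^2,t_f-r^2)$ and $\mathcal N_s:=\{|x'|<Lr/2,\ x_2>0,\ |x_3|<r^\eta/2\}$.*

*Proof.* *Step 1.* We set up a barrier principle. The restriction of $w$ to $D_s$ solves the heat problem with zero external temperature. Since $T_{\rm ex}\ge0$ on $\partial D_s$, Lemma 2.1 gives $w_s\ge w$. As $w=0$ in $U$, the transport does not change $w$. Hence $\widehat T_s\ge T$.

Let $\kappa:=\beta/k_1$, so that $\beta(h(w+z)-h(w))\le\kappa z$ for $z\ge0$. Define
$$\mathcal Pz:=\partial_t\big(b(w+z)-b(w)\big)-\Delta z=b'(w+z)\partial_tz+\big(b'(w+z)-b'(w)\big)\partial_tw-\Delta z .$$
We shall use two barriers $z$, each on a time interval $[t',t'']\subset[0,t_f)$. At time $t$, a barrier is a nonnegative $C^2$-function on the closure of a box or half cylinder $\Omega(t)\subset D_s$. It vanishes on $\partial\Omega(t)\cap D_s$, and its extension by zero is Lipschitz continuous in space and time. Suppose that
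$$\mathcal Pz\le0\ \text{ in }\Omega(t),\qquad\partial_nz+\kappa z\le\beta T_{\rm ex}\ \text{ on }\partial\Omega(t)\cap\partial D_s,\qquad z(t')\le(w_s-w)(t'). \tag{4.8}$$
Since $w\le w_s$, the test functions that Lemma 2.1 admits for $\underline w=w+z$ vanish outside $\Omega(t)$. Green's formula on $\Omega(t)$ and (4.8) then give the inequality required there. We conclude that $z\le w_s-w$ on $[t',t'']$.

*Step 2.* We construct the barrier inside the needle. On
$$\Omega(t):=\{|x'|<L\sqrt\tau,\ x_2>0,\ |x_3|<\ell\}$$
and for a number $a>0$, let
$$z:=P\,Z(\xi),\qquad P:=a\,\tau^{-\omega}\exp(\kappa x_2)\cos\frac{\pi x_3}{2\ell}.$$
We claim that there are $\tau_1\in(0,\tau_0)$ and $\delta>0$, independent of $a$ and $s$, such that $\mathcal Pz\le0$ whenever $\tau\le\tau_1$ and $a\tau^{-\omega}\le\delta$.

Since $\ell$ decreases in time, the cosine has a nonpositive time derivative. Hence
$$\begin{aligned}\tau\,\partial_tz&\le P\big(\omega Z+\tfrac12\xi\cdot\nabla Z\big),\\ \tau\,\Delta z&=P\Big(\Delta Z+2\kappa\sqrt\tau\,\partial_2Z+\big(\kappa^2\tau-\tfrac{\pi^2}4\tau^{1-\eta}\big)Z\Big).\end{aligned}$$
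In $\Omega(t)$ both cutoffs in (4.6) equal $1$, so that
$$w=W+O(\sqrt\tau),\qquad\tau\,\partial_tw=\tfrac12\xi\cdot\nabla W+O(\sqrt\tau),\qquad0\le z\le C\delta .$$
Let $o(1)$ denote quantities that tend to zero uniformly as $\tau_1,\delta\to0$. Since $b\in C^2$,
$$0<b'(w+z)=m+o(1),\qquad b'(w+z)-b'(w)=\big(b''(W)+o(1)\big)PZ .$$
Using $b''(W)\nabla W=\nabla m$, we obtain
$$\tau\,\mathcal Pz\le P\big(\mathcal LZ+o(1)\big).$$
The function $\mathcal LZ$ has a negative maximum on $\overline{B_L}$ by (4.3), which proves the claim. We also take $\tau_1$ so small that $\Omega(t)\subset\{|x|<\frac14\}$.

On $\{x_2=0\}$ we have $\partial_2Z=0$, because $Z$ is radial. Thus $\partial_nz+\kappa z=0$ there, and the first two conditions in (4.8) hold.

*Step 3.* To obtain the third condition, we show that a perturbation of order $s$ has reached the needle by the time $t_1:=t_f-\tau_1$. For $0<t\le t_1$, we use the box $(-1,1)\times(0,1-s)\times(-1,1)$ and
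$$\tilde z:=c_0\,s\,\exp\Big(-\frac{\Lambda(2-x_2)}t\Big)\cos\frac{\pi x_1}2\cos\frac{\pi x_3}2,\qquad\tilde z(0):=0 .$$
Since $\partial_tw$ is bounded for $t\le t_1$, we have
$$\mathcal P\tilde z\le\Big(\frac{2\Lambda\|b'\|_\infty-\Lambda^2}{t^2}+C\Big)\tilde z\le0$$
for large $\Lambda$. On the lower face, $\partial_n\tilde z+\kappa\tilde z=(\kappa-\Lambda/t)\tilde z\le0$ if $\Lambda\ge\kappa t_f$. On the upper face, $T_{\rm ex}=ts$ and
$$\partial_n\tilde z+\kappa\tilde z\le c_0\,s\,(\Lambda/t+\kappa)\exp(-\Lambda/t)\le\beta\,ts$$
for small $c_0$. Neither $\Lambda$ nor $c_0$ depends on $s$. Step 1 gives $w_s-w\ge\tilde z$. In particular, $(w_s-w)(t_1)\ge c\,s$ in $D\cap\{|x|<\frac14\}$.

*Step 4.* We take $a=c_1s$ in Step 2, with $c_1>0$ so small that $z(t_1)\le(w_s-w)(t_1)$. Define $r$ by $c_1s\,r^{-2\omega}=\delta$. For small $s$ we have $2r^2<\tau_1$, and Step 1 gives $w_s-w\ge z$ for $r^2\le\tau\le\tau_1$. In $I_s\times\mathcal N_s$ we have
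$$a\tau^{-\omega}\ge\delta/2,\qquad|\xi|\le L/2,\qquad|x_3|\le\ell/2.$$
So $z$ is bounded below there by a positive constant independent of $s$. Since $h'\ge1/k_2$ and $\theta=0$ in $\mathcal N_s$, this proves (4.7). ∎

### 4.3. Lower bounds

We draw the consequences of Lemma 4.3, first for the temperature and then for the mechanical quantities.

#### 4.3.1. Temperature

**Theorem 4.4.** *Let the material satisfy (2.2) and (4.1), and let $D$, $\theta$ and $T_{\rm ex}$ be as in Section 4.2. For every $p\in[4,5)$ and every $\gamma>(p-2)/(4\omega)$, there is a source $Q\in L^{p/2}$, vanishing in $U$, with the following properties.*

1. *The temperature is bounded, belongs to $L^\infty(I;V)\cap L^2(I;H^2(D))\cap H^1(I;L^2(D))$, and satisfies $\nabla T\in L^p(I\times D)$.*
2. *There is $c>0$ such that, for all small $s>0$,*
$$\|\widehat T(s\theta)-T\|_{L^\infty(I;L^2(D))}\ge c\,s^\gamma,\qquad\|\widehat T(s\theta)-T\|_{L^2(I;H^1(D))}\ge c\,s^\gamma .$$

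*One can take $\gamma<1$ if $p=4$, and for every $p\in[4,5)$ if $M\ge500$. The temperature then has no Lagrangian derivative in either space.*

*Proof.* Choose $\eta\in(p-4,1)$ and $q\in[2,\infty)$ with $1+\eta/2+2/q\le2\omega\gamma$. This is possible because $2\omega\gamma>(p-2)/2$. We take the source (4.6). The first property is Lemma 4.2.

The volume of $\mathcal N_s$ is a constant multiple of $r^{2+\eta}$. By (4.7), $\|(\widehat T_s-T)(t)\|_{L^2(D)}\ge c\,r^{1+\eta/2}$ for $t\in I_s$.

For the second norm, we use the planar embedding $H^1\subset L^q$ on the cross-sections $(-1,1)\times(0,1)\times\{x_3\}$. For a.e. $t\in I_s$ and a.e. $|x_3|<r^\eta/2$, it shows that the $H^1$-norm of $\widehat T_s-T$ on the cross-section is at least $c\,r^{2/q}$. We square and integrate in $x_3$ and $t$:
$$\|\widehat T_s-T\|_{L^2(I;H^1(D))}\ge c\,r^{1+\eta/2+2/q}.$$
Both lower bounds follow from $r=c_*s^{1/(2\omega)}$. The last assertion follows from the values of $\omega$ listed after (4.2). ∎

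Since $\omega\to1$ as $M\to\infty$, the exponent $(p-2)/4$ in Theorem 3.2 is the largest one that is valid for all materials satisfying (2.2). Likewise, $L^5$ in Theorem 3.4 cannot be replaced by $L^p$ for any $p<5$.

**Remark 4.5.** For a given $s$, the proof only uses times $t\le t_f-r^2$. Setting $Q=0$ at later times gives a bounded source, with no larger norm, for which the same lower bounds hold at this value of $s$. So when $\gamma<1$, even bounded sources admit no Lipschitz estimate whose constant and range of validity depend on $Q$ only through a bound on $\|Q\|_{L^{p/2}}$.

#### 4.3.2. Compliance and displacement

We call a property *generic* in a Banach space if it holds on a dense $G_\delta$-set.

**Theorem 4.6.** *Let the material satisfy the assumptions of Section 2.1 and (4.1), and let $E$ be strictly decreasing. Consider the configuration of Section 4.2, with any $\eta\in(0,1)$.*

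1. *Let $\gamma>1/(2\omega)$. For generic $g\in L^2(I\times\Gamma_{\mathcal N})^3$,*
$$\limsup_{s\downarrow0}\ s^{-\gamma}\,\big|F_{\rm comp}(D_{s\theta})-F_{\rm comp}(D)\big|=\infty .$$
*In particular, the compliance is generically not shape differentiable at $D$.*
2. *Let $\gamma>3/(4\omega)$. For generic time-independent $g\in L^2(\Gamma_{\mathcal N})^3$,*
$$\limsup_{s\downarrow0}\ s^{-\gamma}\,\|\widehat u(s\theta)-u\|_{L^2(I;H^1(D))}=\infty .$$
*In particular, for $M\ge500$ the displacement generically has no Lagrangian derivative in $L^2(I;V^3)$.*

*Proof.* *Step 1.* We estimate the effect of the softening. Let $\mathfrak a_s(t;\cdot,\cdot)$ be the elastic bilinear form of $D_s$, transported to $V^3$. It satisfies
$$\Big|\mathfrak a_s(t;\varphi,\varphi)-\int_DE(\widehat T_s)\,\mathbb C_0:\varepsilon(\varphi):\varepsilon(\varphi)\Big|\le Cs\|\varphi\|_{H^1}^2.$$
By Korn's inequality, it is coercive uniformly in $t$ and in small $s$. Define the uniformly bounded operators $\mathcal K_s(t):L^2(\Gamma_{\mathcal N})^3\to V^3$ by $\mathfrak a_s(t;\mathcal K_s(t)g,\varphi)=\int_{\Gamma_{\mathcal N}}g\cdot\varphi$. Then
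$$\widehat u(s\theta)=\mathcal K_sg+u_s^{\rm th}, \tag{4.9}$$
where the thermal part $u_s^{\rm th}\in L^2(I;V^3)$ does not depend on $g$.

Fix $t\in I_s$ and $g\in L^2(\Gamma_{\mathcal N})^3$ of norm $1$, and put $u_0:=\mathcal K_0(t)g$. We have
$$\int_{\Gamma_{\mathcal N}}g\cdot\mathcal K_s(t)g=\max_{\varphi\in V^3}\Big(2\int_{\Gamma_{\mathcal N}}g\cdot\varphi-\mathfrak a_s(t;\varphi,\varphi)\Big).$$
By Lemma 4.3, $E(T)-E(\widehat T_s)\ge0$ everywhere. In $\mathcal N_s$ this difference is at least a positive constant, by (4.7), the boundedness of $T$ and the strict monotonicity of $E$. The choice $\varphi=u_0$ thus gives
$$\int_{\Gamma_{\mathcal N}}g\cdot(\mathcal K_s-\mathcal K_0)(t)g\ \ge\ \mathfrak a_0(t;u_0,u_0)-\mathfrak a_s(t;u_0,u_0)\ \ge\ c\,\|\varepsilon(u_0)\|_{L^2(\mathcal N_s)}^2-Cs. \tag{4.10}$$

*Step 2.* We concentrate the load on the needle. Let
$$\Gamma_s:=\{|x_1|<Lr/4,\ x_2=0,\ |x_3|<r^\eta/4\},\qquad g_s:=|\Gamma_s|^{-1/2}\,\mathbb 1_{\Gamma_s}\,\mathbf e_2 .$$
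Choose a cutoff $\phi\in V$ with $\phi=1$ on $\Gamma_s$, $\phi=0$ in $D\setminus\mathcal N_s$ and $|\nabla\phi|\le C/r$. Then $\|\nabla\phi\|_{L^2}\le Cr^{\eta/2}$. Testing the equation for $u_0=\mathcal K_0(t)g_s$ with $\phi\,\mathbf e_2$ yields
$$c\,r^{(1+\eta)/2}\le|\Gamma_s|^{1/2}\le Cr^{\eta/2}\,\|\varepsilon(u_0)\|_{L^2(\mathcal N_s)}.$$
Since $\omega>1/2$, we have $s=o(r)$. For small $s$, (4.10) therefore becomes
$$\int_{\Gamma_{\mathcal N}}g_s\cdot(\mathcal K_s-\mathcal K_0)(t)g_s\ge c\,r\qquad\text{for a.e. }t\in I_s. \tag{4.11}$$

By (2.4) and (4.9), $F_{\rm comp}(D_s)-F_{\rm comp}(D)$ is a continuous polynomial of degree two in $g\in L^2(I\times\Gamma_{\mathcal N})^3$. We evaluate its quadratic part at the unit vector $|I_s|^{-1/2}\mathbb 1_{I_s}g_s$. By (4.11), this part has norm at least $c\,r$, which is a constant multiple of $s^{1/(2\omega)}$.

For the displacement, we use the trace embedding of $H^1$ into $L^q$ on the planar cross-sections, with $2\le q<\infty$. Together with Hölder's inequality in $x_1$, it gives
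$$\|\varphi\|_{L^2(\Gamma_s)}\le Cr^{1/2-1/q}\|\varphi\|_{H^1(D)}.$$
Hence (4.11) implies $\|(\mathcal K_s-\mathcal K_0)(t)g_s\|_{H^1(D)}\ge c\,r^{1/2+1/q}$ for a.e. $t\in I_s$. The map $g\mapsto\widehat u(s\theta)-u$ from $L^2(\Gamma_{\mathcal N})^3$ to $L^2(I;V^3)$ is affine. Since $|I_s|=r^2$, its linear part has norm at least $c\,r^{3/2+1/q}$. We fix $q$ with $3/2+1/q<2\omega\gamma$.

*Step 3.* In both cases we have a family $\Pi_s$ of continuous polynomials in $g$, of degree two or one. The norm of their leading part, divided by $s^\gamma$, tends to infinity as $s\downarrow0$. For large integers $j$, consider the closed sets
$$\mathcal A_j:=\{g:\ \|\Pi_s(g)\|\le j\,s^\gamma\ \text{ for all }0<s<1/j\}.$$
Suppose that some $\mathcal A_j$ contains a ball. Taking second or first differences at its centre then bounds the leading part of $\Pi_s$ by $Cs^\gamma$, a contradiction. So every $\mathcal A_j$ is nowhere dense. By Baire's theorem, the complement of their union is a dense $G_\delta$-set, and on it the upper limit is infinite. ∎

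**Remark 4.7.** Theorem 4.6 does not contradict [5, Thm. 3.9], whose hypotheses include Lagrangian differentiable states. It shows that, in three dimensions, square integrable data and the regularity [5, (2.10)] guarantee neither those hypotheses nor the differentiability of the compliance.

## 5. Conclusion

The two-dimensional result of [5] on the Lagrangian derivative of the temperature does not extend to three dimensions without a further assumption. In the setting of Section 2, the condition $\nabla T\in L^5$ is sufficient, and no smaller Lebesgue exponent is sufficient for all materials. For $4\le p<5$, the best Hölder exponent valid for all materials is $(p-2)/4$. For softening materials of high diffusivity contrast and generic square integrable tractions, the loss of differentiability reaches the compliance.

We have not determined the best exponent for a fixed material, and the ratio 45 is not optimized. In particular, our examples do not cover the superalloy used in [5], whose diffusivity changes by a factor of about two between $0\,^\circ$C and $1000\,^\circ$C. It also remains open whether the compliance can fail to be shape differentiable under a smooth, time-independent traction.
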